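\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diam}{diam}

\title{Approximation Schemes and NP-Hardness for\\ Rectilinear Clock Tree Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-skew clock-tree routing in the $L_1$ plane is equivalent to hierarchical clustering (HC) under the sum-of-diameters cost, and has recently been attacked with neural merge rules trained on small optimal trees. Its complexity has remained open since the 1990s, and the best known approximation ratios are $3$ for zero skew and $9$ for bounded skew. We determine the approximability of both problems. For zero skew, and for the sum of diameters, we give a deterministic $(1+\varepsilon)$-approximation running in time $2^{\mathrm{poly}(1/\varepsilon)}n\log n$. For bounded skew, we give a polynomial-time approximation scheme that meets the skew bound exactly. We also prove that the zero-skew problem is strongly NP-hard, so it has no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$. The zero-skew scheme repeats a single update of bounded size, which yields a guarantee of size generalization: any solver within a factor $\alpha$ on a fixed finite family of instances with $\mathrm{poly}(1/\varepsilon)$ points extends to a solver within $(1+\varepsilon)\alpha$ on all inputs.
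\end{abstract}

\section{Introduction}

A clock tree carries a signal from a root to $n$ sinks on a chip. Its skew is the difference between the longest and shortest root-to-sink paths, and the goal is to minimize wirelength while keeping the skew zero or below a given bound. In the $L_1$ plane, the best zero-skew embedding of a fixed topology can be found in linear time~\cite{Chao}. The difficulty lies in the topology, and choosing it amounts to finding an HC with the smallest sum of cluster diameters~\cite{ChenYoung}.

Nerem, Singh, Ward and Wang~\cite{NNlinkage} recently trained a neural linkage model, \textsc{NN-linkage}, on optimal trees for $20$ points. It improves slightly on complete linkage for up to $500$ random points and falls behind on larger inputs. They ask whether learned rules can improve classical approximation guarantees, and whether well-chosen small instances can guarantee good behavior on large ones.

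For clock trees, these questions run into gaps in the classical theory. No efficient method, learned or otherwise, was known to come close to the optimum on every input. On the other side, a polynomial-time exact algorithm had not been ruled out.

\paragraph{Our Contribution.}
We close both gaps. We first give a near-linear-time $(1+\varepsilon)$-approximation for zero-skew trees and for the sum of diameters (Thm.~\ref{thm:zst}). It is a bottom-up recurrence whose coefficients are the optimal costs of finitely many small instances, none of which depends on the input. Approximate solutions to these instances can be substituted without errors compounding (Thm.~\ref{thm:transfer}), and fixed ReLU networks run the recurrence at every input size (Cor.~\ref{cor:relu}).

We then extend the recurrence to a polynomial-time approximation scheme (PTAS) for every skew bound (Thm.~\ref{thm:bst}). This covers the whole range between zero-skew trees and rectilinear Steiner trees. Finally, we prove that the rectilinear zero-skew problem is strongly NP-hard (Thm.~\ref{thm:hard}). Under the Exponential Time Hypothesis (ETH), the dependence on $\varepsilon$ in our zero-skew scheme is therefore optimal up to the polynomial in the exponent.

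\paragraph{Related Work.}
Practical clock-tree algorithms combine deferred-merge embedding with greedy agglomeration~\cite{Chao,Edahiro,Cong}. Charikar et al.~\cite{Charikar} proved NP-hardness in general metrics and obtained the ratios $2e$ for zero skew and $16.86$ for bounded skew. We use their idea of measuring wirelength by counting wires at each height. Zelikovsky and M\u{a}ndoiu~\cite{ZM} improved the ratios to $4$ and $14$, and to $3$ and $9$ in the rectilinear plane. To our knowledge these are the best previous guarantees. The compendium of Hauptmann and Karpinski~\cite{Compendium} lists the complexity of the rectilinear zero-skew problem as unknown. Chen and Young~\cite{ChenYoung} established the connection to diameter sums and showed that complete linkage has a constant ratio.

Our algorithms use shifted grids~\cite{HochbaumMaass}, with the deterministic shifts of Chan~\cite{Chan}. The bounded-skew scheme calls Arora's PTAS for rectilinear Steiner trees and adapts his patching argument~\cite{Arora}. The hardness proof needs a stability version of the fact that balanced trees minimize concave functions of subtree size, which is a special case of a theorem of Glassey and Karp~\cite{GlasseyKarp}.

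Neural models have been aligned with approximation schemes for other problems, in NN-Baker~\cite{NNBaker} and NN-Steiner~\cite{NNSteiner}. The recurrent part of Cor.~\ref{cor:relu} follows the design of NN-Steiner. There, the error guaranteed for a fixed network grows logarithmically with the input size. Here it is independent of the input size.

\section{Model}

\paragraph{Preliminaries.}
Let $X$ be a set of $n\ge2$ sinks in the plane. The map $(x,y)\mapsto(x+y,x-y)$ is an isometry from $L_1$ to $L_\infty$, and we work in $L_\infty$ unless stated otherwise. An HC of $X$ is a full binary tree $\cT$ with leaf set $X$. Its cost is $D(\cT)=\sum_A\diam A$, summed over the leaf sets $A$ of its nodes.

A \emph{clock tree} $T$ is a rooted tree with vertices placed in the plane, whose leaves are the sinks. Each edge has a length that is at least the distance between its ends, so wires may be elongated. The total length is $|T|$, and $\OPT_b$ is the least length of a clock tree with skew at most $b$. This is the standard linear-delay model~\cite{ZM}. We may place sinks at internal vertices, using edges of length zero, and we always prune branches that contain no sink. Forests follow the same conventions. Proofs for this section are in App.~\ref{app:proofs}.

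\begin{proposition}[Wirelength and diameter sum~\cite{ChenYoung}]\label{prop:diam}
The shortest zero-skew tree with topology $\cT$ has length $\frac12(D(\cT)+\diam X)$.
\end{proposition}

A linkage algorithm repeatedly merges a pair of subtrees of highest score. If the score sees only these two subtrees, it cannot approach the optimum, however it is chosen.

\begin{proposition}[Context is necessary]\label{prop:context}
For every score that depends only on the two candidate subtrees, there are four points in the $L_1$ plane on which some run of the linkage algorithm has diameter sum at least $6/5$ of the optimum.
\end{proposition}

\paragraph{Port Recurrence.}
Our recurrence supplies a bounded amount of context. Fix an even integer $m\ge8$ and a base scale $\tau_0>0$. Let $\tau_k=2^k\tau_0$, and let $K\ge0$ be least with $m\tau_K\ge\diam X$. For a \emph{shift} $j\in\{0,\dots,m\}$, put $s_j=jm\tau_K/(m+1)$. The \emph{cells} of level $k\le K$ are the half-open squares of side $m\tau_k$ in the grid with origin $(s_j,s_j)$. We consider only cells that contain a sink. Those of level $K$ lie in a $2\times2$ block.

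The \emph{ports} of a level-$k$ cell are the points within distance $\tau_k$ of it in the lattice of pitch $\tau_k/m$ through its corners. There are $(m+1)^4$ of them. A \emph{state} is a nonempty set of ports, to be read as places that receive the signal simultaneously and together serve the sinks of the cell. We define two kinds of small instances.
\begin{itemize}
\item A \emph{transition instance} consists of a state $F$ of a cell and a state $F'$ of its $i$th quadrant, rescaled so that the quadrant has $\tau_k=1$. It asks for a shortest forest with roots in $F$ in which every point of $F'$ has depth exactly $1+3/m$. Its optimal cost is $c_i(F,F')$, which is $\infty$ if no such forest exists.
\item A \emph{root instance} consists of states for up to four cells of a $2\times2$ block, rescaled in the same way. It asks for a shortest zero-skew tree on their union. Its optimal cost is $c_{\rm root}$.
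\end{itemize}
Up to translation, the feasible instances form a finite family $\mathcal I_m$ that depends only on $m$. Each has at most $4(m+1)^4$ points.

Every cell $Q$ stores a vector $\psi_Q$ indexed by states. Given these vectors at level $0$, we compute
\begin{equation}\label{eq:rec}
\psi_Q(F)=\frac12\sum_{i:\,Q_i\cap X\ne\emptyset}\ \min_{F'}\bigl[c_i(F,F')+\psi_{Q_i}(F')\bigr],
\end{equation}
where $Q_1,\dots,Q_4$ are the quadrants of $Q$. At level $k$, the number $\tau_k\psi_Q(F)$ is the wirelength spent below $F$. At level $K$ we choose states $F_Q$ minimizing $c_{\rm root}+\sum_Q\psi_Q(F_Q)$. We then backtrack and join the solutions of the selected instances at their ports. All selected ports of level $0$ have the same depth in the resulting tree. We try every shift and keep the best.

For zero skew, take $\tau_0=\diam X/(m^2n)$ and $\psi_Q=0$ at level $0$. Each sink is joined to a selected port of its level-$0$ cell by a wire of length exactly $(m+1)\tau_0$.

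\begin{theorem}[Zero-skew approximation scheme]\label{thm:zst}
For every $\varepsilon>0$, the port recurrence with $m=O(1/\varepsilon)$ returns a zero-skew tree of length at most $(1+\varepsilon)\OPT_0$ in $2^{\mathrm{poly}(1/\varepsilon)}n\log n$ arithmetic operations. Its topology has diameter sum at most $1+\varepsilon$ times the minimum.
\end{theorem}

The reason is that zero skew ties location to scale. A wire whose remaining path length is $t$ serves only sinks within distance $t$, so a grid of side about $mt$ rarely separates them. When it does, we duplicate the wire. Each wire is charged at its own scale only, so the loss does not grow with the number of levels.

\paragraph{Size Generalization.}
The recurrence solves optimization problems only through $\mathcal I_m$. A learned solver can therefore be certified for all inputs by testing it on this finite family.

\begin{theorem}[Small instances suffice]\label{thm:transfer}
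Suppose a solver returns, for each instance in $\mathcal I_m$, a feasible solution of at most $\alpha\ge1$ times the optimal length. Run the port recurrence with these solutions and their lengths. Then, for every $n$ and every $X$, the output is a zero-skew tree of length at most $\alpha(1+66/m)\OPT_0$.
\end{theorem}

\begin{corollary}[Size-invariant network]\label{cor:relu}
For every $\varepsilon>0$ there are ReLU networks $U_1,\dots,U_4$ of size $2^{\mathrm{poly}(1/\varepsilon)}$, with weights depending only on $\varepsilon$, such that the update $\psi_Q=\sum_iU_i(\psi_{Q_i})$, followed by backtracking, gives a $(1+\varepsilon)$-approximate zero-skew tree on inputs of every size.
\end{corollary}

\paragraph{Bounded Skew.}
With a skew bound $b>0$, location is tied to scale only above scale $b$. Below it, the tree behaves like a Steiner forest with a limit on its depth.

\begin{theorem}[Bounded-skew approximation scheme]\label{thm:bst}
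Given rational $X$, $b\ge0$ and $\varepsilon>0$, a deterministic algorithm finds a clock tree with skew at most $b$ and length at most $(1+\varepsilon)\OPT_b$. Its running time is $n^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.
\end{theorem}

We start the recurrence just above scale $b$ and initialize it with nearly optimal forests that slightly exceed the depth limit. The excess is then removed by a general lemma: any clock tree can give up a $\gamma^2$ fraction of its skew bound for a $5\gamma$ fraction of extra wire.

\section{Hardness}

We now show that the approximation in Thm.~\ref{thm:zst} is needed. The proofs are in App.~\ref{app:hard}.

\begin{theorem}[Strong NP-hardness]\label{thm:hard}
Deciding whether a set of points in the $L_1$ plane has an HC of diameter sum at most a given number is NP-complete, even for integer coordinates bounded by a polynomial in $n$. The same holds for the length of a zero-skew tree.
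\end{theorem}

\begin{corollary}[Dependence on accuracy]\label{cor:eth}
Neither problem has a fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Under ETH, neither has an approximation scheme running in time $2^{(1/\varepsilon)^{o(1)}}\mathrm{poly}(n)$.
\end{corollary}

The main obstacle is that the cost counts every scale. Gadgets built at one scale must still be merged at all larger ones, and these merges can outweigh the gadgets. We therefore build a frame of long horizontal rows, placed at the heights of a Cantor set, whose nearly optimal trees we can describe at every scale. A few sparse rows inside the frame each have two cheap ways of pairing their points, and encode the vertices of a \textsc{Max-Cut} instance. A displaced point in such a row can widen the large clusters that contain it. Two displaced points that widen the same cluster pay for it only once. This couples distant rows without any crossing gadget.

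\section{Conclusion}

Rectilinear clock trees are hard to optimize exactly, but can be approximated arbitrarily well for every skew bound. For zero skew, solutions to a fixed family of small instances determine nearly optimal trees at all sizes.

The state space of our recurrence is far too large to enumerate in practice, and we make no claim about gradient-based training. The recurrence is also aligned with a quadtree rather than with the Lance--Williams update of \textsc{NN-linkage}. It would be interesting to learn a compressed form of \eqref{eq:rec}, to make the bounded-skew scheme near-linear, and to treat nonlinear delay models.

\appendix

\section{Proofs}\label{app:proofs}

We view a clock tree as a metric tree, mapped to the plane by interpolating linearly along edges. This map does not increase distances. The \emph{height} $\tau(p)$ of a point $p$ of the tree is the largest depth of a sink minus the depth of $p$. Every sink below $p$ is within distance $\tau(p)$ of $p$, so the root has height at least $\frac12\diam X$.

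Let $N(t)$ be the number of points of height $t$, so that $|T|=\int_0^\infty N(t)\,dt$. If the skew is at most $b$, all sinks have height in $[0,b]$, and $N$ is nonincreasing on $(b,\infty)$. Note also that $|T|\ge\diam X$.

\begin{proof}[Proof of Prop.~\ref{prop:diam}]
In a binary zero-skew tree, summing height differences over the edges gives $|T|=\tau(\mathrm{root})+\sum_{v\text{ internal}}\tau(v)$. A node with leaf set $A$ has height at least $\frac12\diam A$, which gives the lower bound. Conversely, working from the root down, enclose each $A$ in a square of side $\diam A$ inside the square of its parent. This can be done in each coordinate separately. The centers of two nested squares are at distance at most half the difference of their sides. We can thus place each node at the center of its square, with height $\frac12\diam A$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:context}]
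In $L_1$, the eight boundary points of $\{0,1,2\}^2$ form a cycle with unit edges. All other distances are at least $2$, and any four consecutive points have diameter $3$. Let $bc$ be a cycle edge of highest score, and take the consecutive points $a,b,c,d$. The tree $(ab)(cd)$ costs $5$. Some highest-scoring pair differs from $ab$ and $cd$, and any tree containing that pair costs at least $1+2+3$.
\end{proof}

\subsection{Zero Skew}

For a level-$0$ cell $Q$ with state $F$, let $B_Q(F)$ be the least length of a forest with roots in $F$ that contains every sink of $Q$ at depth at most $(1+1/m)\tau_0$. Given a state for every cell, its \emph{upper cost} is the total optimal length, at true scale, of the corresponding transition instances and root instance.

\begin{lemma}[Structure]\label{lem:structure}
Let $T$ be a clock tree with skew at most $b<\tau_0$ and root height at least $\tau_K$. For some shift there are states $F_Q$ with
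\[
\textup{upper cost}+\sum_{Q\text{ of level }0}B_Q(F_Q)\le\Bigl(1+\frac{64}{m}\cdot\frac{\tau_0}{\tau_0-b}\Bigr)|T|.
\]
For every shift, there are at most $4N(\tau_0)$ cells of level $0$.
\end{lemma}

\begin{proof}
For a level-$k$ cell $Q$, let $A_Q$ be the set of points of $T$ at height $\tau_k$ that are ancestors of sinks in $Q$. Each is within $\tau_k$ of $Q$, and hence within $\tau_k/m$ of a port. Let $F_Q$ consist of one such port for each point of $A_Q$. The sinks below a point of height $\tau_k$ meet at most four level-$k$ cells, so
\begin{equation}\label{eq:front}
\sum_{Q\text{ of level }k}|A_Q|\le4N(\tau_k).
\end{equation}
This also proves the last claim.

\smallskip\noindent\textbf{Solving the small instances.}
Let $Q$ have level $k<K$ and parent $Q^+$. Take the paths of $T$ from $A_{Q^+}$ down to $A_Q$. Join each root of this forest to its port by a wire of length $2\tau_k/m$, and each leaf to its port by a wire of length $\tau_k/m$. If several leaves share a port, keep one. This solves the transition instance for $(F_{Q^+},F_Q)$.

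For the root instance, use the part of $T$ above height $\tau_K$, with wires of length $\tau_K/m$ to the ports. For $B_Q(F_Q)$, use the paths from $A_Q$ to the sinks of $Q$, with wires of length $\tau_0/m$ from the ports.

\smallskip\noindent\textbf{Cost of the new wires.}
A level-$k$ cell accounts for at most $4|A_Q|\tau_k/m$ of new wire. Monotonicity of $N$ gives $N(\tau_k)\tau_k\le2\int_{\tau_{k-1}}^{\tau_k}N$ for $k\ge1$, and $N(\tau_0)(\tau_0-b)\le\int_b^{\tau_0}N$. By \eqref{eq:front}, the new wires have total length at most $\frac{32}{m}\cdot\frac{\tau_0}{\tau_0-b}|T|$.

\smallskip\noindent\textbf{Cost of duplication.}
Points of $T$ above height $\tau_K$ are used once. Consider a point $p$ below that height. Let $k$ satisfy $\tau_k\le\tau(p)<\tau_{k+1}$, with $k=0$ if $\tau(p)<\tau_0$. Then $p$ is used once for each level-$k$ cell containing a sink below it. These sinks lie in a square of side $4\tau_k$.

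Since $m+1$ is odd, the numbers $s_j$ modulo $m\tau_k$ are the $m+1$ multiples of $m\tau_k/(m+1)$. The square therefore meets a vertical grid line for at most five shifts, and a horizontal one for at most five. It never meets more than four cells. On average over the shifts, $p$ is used at most $1+30/m$ times. Integrating over $p$ and taking the best shift completes the proof.
\end{proof}

\begin{proof}[Proof of Thms.~\ref{thm:zst} and~\ref{thm:transfer}]
Here $K=\lceil\log_2(mn)\rceil$ and $\tau_K<2\diam X/m$, so Lem.~\ref{lem:structure} applies to an optimal tree with $b=0$. The recurrence minimizes the total length of the supplied solutions over all choices of states. For the best shift, this total is at most $\alpha(1+64/m)\OPT_0$.

A sink is within $(m+1)\tau_0$ of every port of its level-$0$ cell, so the final wires are valid and the skew is zero. They cost $n(m+1)\tau_0\le2\OPT_0/m$. This proves Thm.~\ref{thm:transfer}.

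For Thm.~\ref{thm:zst}, take $\alpha=1$ and $m\ge132/\varepsilon$. Let $\cT$ be the output topology, made binary, and let $D^*\ge\diam X$ be the minimum diameter sum. By Prop.~\ref{prop:diam},
\[
D(\cT)\le(1+\varepsilon/2)(D^*+\diam X)-\diam X\le(1+\varepsilon)D^*.
\]
There are $2^{O(m^4)}$ small instances. Each is solved by enumerating $2^{\mathrm{poly}(m)}$ topologies and solving a linear program for the positions and edge lengths. Each shift has at most $n(K+1)$ cells, which are found from the top down, and each update takes $2^{O(m^4)}$ operations.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:relu}]
A ReLU network computes a minimum of affine functions exactly, so only the infinite coefficients in \eqref{eq:rec} need attention. Add a coordinate $\pi_Q$, initialized to $3m^2n^2$ at level $0$ and updated by $\pi_Q=\frac12\sum_i\pi_{Q_i}$. Replace each infinite $c_i(F,F')$ by $\pi_{Q_i}$. The update is now a sum of four fixed piecewise linear maps.

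At true scale, an infeasible transition costs at least $3m^2n^2\tau_0=3n\diam X$. The best feasible choice costs at most $2\OPT_0\le n\diam X$ for $m\ge64$. Thus no infeasible transition is selected, and Thm.~\ref{thm:zst} applies.
\end{proof}

\subsection{Bounded Skew}

We use Arora's theorem that a rectilinear Steiner tree on $n$ points in the plane can be approximated within $1+1/m$ in deterministic time $n^{\mathrm{poly}(m)}$~\cite{Arora}. All constants in the $O(\cdot)$ notation below are absolute.

\begin{lemma}[Depth-bounded forests]\label{lem:forest}
Let a set $F$ of $O(m^4)$ points and a set $Y$ of at most $n$ sinks lie in a square of side $O(mh)$, with every sink within distance $h$ of $F$. Let $B$ be the least length of a forest with roots in $F$ that contains $Y$ at depth at most $h$. In time $n^{\mathrm{poly}(m)}$ we can find a forest with roots in $F$ that contains $Y$ at depth at most $(1+O(1/m))h$ and has length at most $(1+O(1/m))B+O(h/m)$.
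\end{lemma}

\begin{proof}
We work in $L_1$ coordinates. We give two algorithms whose outputs always meet the depth bound, and return the shorter output.

\smallskip\noindent\textbf{Long forests: $B>m^7h$.}
Divide a bounding square into $O(m^6)$ tiles of side $h/m^2$. The sinks of a tile are connected by the optimal forest inside it, the tile boundary, and a segment from each root inside it to the boundary. Hence the optimal Steiner trees of the tiles have total length at most $B+O(m^4h)$. Approximate each within $1+1/m$, project it into its tile, and root it at a sink $z$.

While such a tree has depth more than $h/m$, take a deepest point, move up by $h/m$, and detach the subtree there. Each detached subtree has depth $h/m$ and length at least $h/m$. Wire it directly to $z$ at cost at most $2h/m^2$. This multiplies the length by at most $1+2/m$. Finally, wire each $z$ to a nearest point of $F$, at total cost $O(m^6h)=O(B/m)$.

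\smallskip\noindent\textbf{Short forests: $B\le m^7h$.}
An optimal forest has $O(n)$ edges and can be taken inside the bounding square. Round its vertices, and all of $F$, to a grid of pitch $h/(mn)$, and route its edges along the grid. We obtain a subgraph $G$ of an $S\times S$ grid graph, where $S=O(m^2n)$ is a power of two. Its length is at most $B+O(h/m)$, and in it every sink is within $h+O(h/m)$ of a root.

Place this grid inside a $2S\times2S$ grid, with independent uniform offsets in $\{0,\dots,S-1\}$. Divide the vertices into dyadic blocks. Block sides lie on lines running between adjacent rows or columns. For $2^j\le S$, a given line bounds blocks of side $2^j$ with probability $2^{-j}$.

Put $\rho=m^8$. On each line, process the block sides in order of increasing length. If more than $\rho$ surviving edges of $G$ cross a side of length $2^j$, \emph{patch} it: delete all but one of them, and add the two paths of $2^j-1$ edges that run along the side, one on each side of the line. Added edges are neither counted nor deleted by other patches. The two paths and the kept edge form a connected graph with fewer than $2^{j+1}$ edges, which we call the gadget of the patch.

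Consider a vertical line crossed by $t$ edges of $G$, and fix the vertical offset. Let $a_j$ be the number of patches of length $2^j$ it would receive if all lengths were processed. Then $\sum_ja_j\le t/\rho$. Over the horizontal offset, its gadgets have at most $\sum_j2^{-j}2^{j+1}a_j\le2t/\rho$ edges in expectation. The same holds for horizontal lines. For some offsets, all gadgets together have length at most $2|G|/\rho=O(h/m)$.

Both ends of a deleted edge lie in the gadget of the last patch whose side it crosses, and that gadget survives. The surviving edges of any path in $G$, together with the surviving gadgets, therefore connect the ends of the path. So all distances grow by at most $O(h/m)$.

Each side of length $2^j$ is now crossed by at most $\rho+2$ edges. Indeed, an added path that crosses it belongs to a patch of length $2^i$ with $i>j$. The line of that patch bounds blocks of side $2^i$, so it misses the interior of the side. The path can thus cross only at the first or last position of the side.

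A shortest-path forest of the patched graph has length at most $B+O(h/m)$, depth at most $h+O(h/m)$, and at most $\rho+2$ crossings per side. Dynamic programming over the blocks finds a shortest grid forest with these last two properties. The state of a block lists the edges crossing its boundary, each with its orientation and its depth in grid steps. There are $(mn)^{O(\rho)}$ states, and four blocks are combined by enumerating consistent states. At a single vertex we check that, if it is a sink or has an incident edge, then it is either a point of $F$ with depth zero or has exactly one incoming edge, and that depths increase by one. The depths exclude cycles.

We try all offsets. Undoing the rounding adds $O(h/m)$ to the length and the depth.
\end{proof}

\begin{lemma}[Skew reduction]\label{lem:skew}
Let $0<\gamma\le\frac12$. A clock tree $T$ with skew at most $b$ can be converted in polynomial time into one with skew at most $(1-\gamma^2)b$ and length at most $(1+5\gamma)|T|$.
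\end{lemma}

\begin{proof}
The skew is at most $|T|$, so we may assume $|T|\ge b/2>0$. Add a constant to all heights so that the highest sink has height $b$, and put $d=\gamma^2b$. Choose $t\in[b,(1+\gamma)b]$ with $1\le N(t)\le|T|/(\gamma b)$. The root height will do if it lies in this interval, and otherwise $t$ exists by averaging.

Call a point of height $b-d$ \emph{deep} if some sink below it has height less than $d$. Deep points have disjoint paths of length at least $b-2d\ge b/2$ below them, so there are at most $2|T|/b$ of them.

At each point of height $t$, insert a wire of length $d$. This lowers every sink by $d$. Then detach the subtree of each deep point, and reconnect it to the upper end of the inserted wire above it, using a new wire of length $t-b+d\le2\gamma b$. This is the length of the original path, so the wire is valid.

Sinks below deep points regain their heights, which lie in $[0,b-d]$. All other sinks have moved from $[d,b]$ to $[0,b-d]$. The added length is at most $\gamma|T|+4\gamma|T|$.
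\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:bst}]
Assume $b>0$ and $\varepsilon\le1$. Compute a $(1+\varepsilon)$-approximate Steiner tree. If its length is at most $b$, its skew is at most $b$ and we return it. Otherwise $\OPT_b\ge b/2$.

Let $m$ be a large power of $16$, and put $\eta=m^{-1/2}$, $\tau_0=(1+\eta)b$ and $h=(1+1/m)\tau_0$. At level $0$, let $\tau_0\psi_Q(F)$ be the length of the forest that Lem.~\ref{lem:forest} gives for $F$ and $Y=X\cap Q$, or $\infty$ if a sink of $Q$ is farther than $h$ from $F$. Run the recurrence and, if its value is finite, attach these forests to obtain a candidate tree. As further candidates, apply Lem.~\ref{lem:forest} with $Y=X$ and $F=\{p\}$, for each level-$0$ port $p$ within $h$ of all sinks. Every candidate has skew at most $(1+O(1/m))h=(1+O(\eta))b$.

Let $T$ be optimal, and suppose first that its root height is at least $\tau_K$. By Lem.~\ref{lem:structure}, there are at most $4N(\tau_0)\le4|T|/(\eta b)$ cells of level $0$. The additive errors of Lem.~\ref{lem:forest} therefore sum to $O(\eta)|T|$. By the same two lemmas, the recurrence gives length at most $(1+O(\eta))|T|$.

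Suppose instead that the root height is less than $\tau_K$. Then $K=0$, because $\tau_K<\frac12\diam X$ when $K\ge1$. The root is within $\tau_0$ of every sink, hence within $\tau_0/m$ of a port $p$. Since $h=O(|T|)$, the candidate for $p$ has length at most $(1+O(1/m))|T|$.

Take the shortest candidate and apply Lem.~\ref{lem:skew} with $\gamma=C\sqrt\eta$, for a large enough constant $C$. The skew becomes at most $b$, and the length is at most $(1+O(m^{-1/4}))\OPT_b$. It suffices to take $m=O(\varepsilon^{-4})$. The number of levels is polynomial in the input length, which gives the running time.
\end{proof}

\section{A Reduction from Max-Cut}\label{app:hard}

The notation in this section is independent of that of the algorithms. A \emph{filtration} of a finite point set is a right-continuous family of partitions $(\Pi_r)_{r\ge0}$ that coarsens as the time $r$ grows, and in which every part of $\Pi_r$ has diameter at most $r$. An HC $\cT$ defines a filtration whose parts at time $r$ are its maximal clusters of diameter at most $r$. For $R\ge\diam X$,
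\begin{equation}\label{eq:int}
D(\cT)+R=\int_0^R|\Pi_r|\,dr.
\end{equation}
Conversely, a filtration with $|\Pi_R|=1$ gives an HC for which $D(\cT)+R$ is at most this integral, by making its merges binary. A filtration restricts to a filtration of any subset.

\subsection{A Single Row}

Let $L$ be a power of two. The \emph{dyadic filtration} of $\{0,\dots,L-1\}$ consists, for $2^k-1\le r<2^{k+1}-1$, of the dyadic intervals with $2^k$ points. Write $\nu(r)=L/2^k$ for their number.

\begin{lemma}[Stability of a row]\label{lem:row}
Let $R=\frac54 2^t$ with $4\le2^t\le L$, and let $(\Pi_r)$ be a filtration of $\{0,\dots,L-1\}$. Its \emph{excess} is $\xi=\int_0^R(|\Pi_r|-\nu(r))\,dr$.
\begin{enumerate}
\item[(a)] $\xi\ge0$.
\item[(b)] Suppose $\xi\le E$, $1\le k\le t$ and $2^k\ge100E$. If $2^k+5E\le r<\min\{R,\,2^{k+1}-1-4E\}$, the parts of $\Pi_r$ correspond bijectively to the dyadic intervals with $2^k$ points, and each part lies within distance $9E$ of its interval.
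\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(a)=\max_{j\ge0}(ja-2^j+1)$, over integers $j$. Then $f(1)=0$, and the $j$th term is largest for $2^{j-1}\le a\le2^j$. Taking the larger of terms $j$ and $j+1$ gives
\begin{equation}\label{eq:kink}
f(a)\ge(j+\tfrac12)a-\tfrac32 2^j+1+\tfrac12|a-2^j|,\qquad\text{with equality for }2^{j-1}\le a\le2^{j+1}.
\end{equation}
Record the merges up to time $R$ as a binary forest. An internal node $A$ of size $a$, with children of sizes $a_1,a_2$, is formed at a time $\beta(A)\ge\diam A\ge a-1$. Put $s(A)=f(a_1)+f(a_2)+a-1-f(a)$. If term $j\ge1$ attains $f(a)$, using term $j-1$ for the children shows $s(A)\ge0$. Moreover, for $j\ge1$ and $2^{j-1}\le a\le2^{j+1}$, \eqref{eq:kink} gives
\begin{equation}\label{eq:split}
|a_1-2^{j-1}|+|a_2-2^{j-1}|\le|a-2^j|+2s(A).
\end{equation}

\smallskip\noindent\textbf{Bounding the excess.}
Telescoping $f$ over the forest gives
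\[
\int_0^R|\Pi_r|\,dr=R|\Pi_R|+\sum_{A\text{ internal}}\beta(A)
=\sum_{A\in\Pi_R}\bigl(R+f(|A|)\bigr)+\sum_{A\text{ internal}}\bigl(s(A)+\beta(A)-|A|+1\bigr).
\]
Write $R+1=\theta2^t$, so that $\frac54<\theta\le\frac32$. By \eqref{eq:kink} with $j=t$,
\[
R+f(a)-(t+\theta-1)a\ \ge\ (\tfrac32-\theta)(a-2^t)+\tfrac12|a-2^t|\ \ge\ \tfrac14|a-2^t|,
\]
with equality at $a=2^t$. The dyadic filtration has $s(A)=0$ and $\beta(A)=|A|-1$ throughout, so its integral is $(t+\theta-1)L$. Therefore
\begin{equation}\label{eq:excess}
\xi\ge\frac14\sum_{A\in\Pi_R}\bigl||A|-2^t\bigr|+\sum_{A\text{ internal}}s(A)+\sum_{A\text{ internal}}\bigl(\beta(A)-|A|+1\bigr).
\end{equation}
All terms are nonnegative, which proves (a).

\smallskip\noindent\textbf{Locating the parts.}
Call the roots generation $t$, and call the children of generation $j$ generation $j-1$. We claim that $\sum\bigl||A|-2^j\bigr|\le4E$ over each generation $j\ge k$. This follows by downward induction from \eqref{eq:split} and \eqref{eq:excess}. At each step, the bound and $2^j\ge100E$ ensure that the nodes of generation $j$ are internal and that \eqref{eq:split} applies to them.

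By \eqref{eq:excess}, the nodes of generation $j$ are then formed during $[2^j-1-4E,\,2^j-1+5E]$. So $\Pi_r$ is generation $k$. Its sizes sum to $L$ and $4E<2^k$, so it has exactly $L/2^k$ parts.

Number them $A_0,A_1,\dots$ in order of their least elements. Every point before $\min A_i$ lies in an earlier part, so $\min A_i\le i2^k+4E$. The parts $A_0,\dots,A_i$ contain at least $(i+1)2^k-4E$ points, all at most $\min A_i+2^k-1+5E$. These two facts give $\min A_i\ge i2^k-9E$ and $\max A_i\le(i+1)2^k-1+9E$.
\end{proof}

\subsection{The Construction}

We reduce from unweighted \textsc{Max-Cut}, which is NP-complete~\cite{GJS}. The input is a graph with vertex set $V$ and $M\ge1$ edges, and a target $\kappa\ge1$. Adding isolated vertices, assume $|V|=2^g$. We will choose an integer $w\ge1$ and a power of two $P\ge8$ below. Put
\[
h=w+g+2,\qquad H_0=0,\qquad H_i=\tfrac54P\,8^{i-1}\quad(1\le i\le h),\qquad \ell=P\,8^w,\qquad r_0=H_{w+1}=\tfrac54\ell,
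\]
\[
\Lambda=2\cdot8^{g+1}\ell>H_h,\qquad L=2^{\lceil\log_2(4M)\rceil}\Lambda,\qquad R_*=\tfrac54L.
\]

\paragraph{Rows.}
All points lie on horizontal rows. A \emph{$0$-bundle} is one row. An \emph{$i$-bundle} with lowest row $y$ is the union of the two $(i-1)$-bundles with lowest rows $y$ and $y+H_i-H_{i-1}$, so it spans $[y,y+H_i]$. Start with the $h$-bundle whose lowest row is $0$.

The \emph{reach} of row $0$ is $R_*$. The reach of any other row is $H_i$, where $i\ge1$ is largest such that the row is the lowest or highest of its $i$-bundle. A row is \emph{active} at times less than its reach.

For $H_i\le r<H_{i+1}$ with $i<h$, the active rows are the extreme rows of the $(i+1)$-bundles. There is one in each $i$-bundle, and any two are at least $H_{i+1}>r$ apart. An active row is at distance at least $H_{i+1}-H_i\ge\frac78H_{i+1}$ from every row outside its $i$-bundle. For $H_h\le r<R_*$, only row $0$ is active.

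Assign one $(w+2)$-bundle to each $u\in V$. In the second lowest of its four $w$-bundles, delete all rows except the highest, and call that row the \emph{vertex row} of $u$. Its reach is $r_0$, and the deleted rows had smaller reach. Every other remaining row is \emph{full}: it has points at $x=0,1,\dots,L-1$.

\paragraph{Vertex Rows.}
A vertex row has a \emph{post} at each multiple of $2\ell$ in $(0,L)$, and two \emph{end points} at $\frac78\ell$ and $L-\frac78\ell$. Consecutive posts $x$ and $x+2\ell$ are joined by a \emph{link}. A \emph{plain} link has one point, at $x+\ell$. An \emph{inverting} link has two points, at $x+\frac34\ell$ and $x+\frac54\ell$.

Regard the row as a path, and call a matching of it \emph{proper} if it covers every point other than the end points. There are exactly two proper matchings, determined by the direction in which the first post is matched. Label them $z_u=0$ and $z_u=1$. Consecutive posts are matched in the same direction across a plain link, and in opposite directions across an inverting link.

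Give each edge $e=uv$ its own two \emph{columns} $c_e,c_e'$ among the odd multiples of $\Lambda$ in $(0,L)$. There are at least three links before the first column and between consecutive columns. We can therefore keep all links next to columns plain, and choose the other links so that
\begin{itemize}
\item at $c_e$, the post of $u$ is matched to the left iff $z_u=1$, and the post of $v$ iff $z_v=0$;
\item at $c_e'$, the post of $u$ is matched to the left iff $z_u=0$, and the post of $v$ iff $z_v=1$.
\end{itemize}
Finally, move these four posts to the right by an integer $\delta_e$, chosen below. This defines $X$.

\paragraph{Boxes.}
For $2\ell\le2^k\le L$, let $i(k)$ be the largest $i\le h$ with $H_i<2^k$. Note that $i(k)\ge w+1$. A \emph{$k$-box} $S$ is a pair consisting of a dyadic interval $J$ with $2^k$ points and an $i(k)$-bundle. There are at most $q=2|V|L/\ell$ boxes in all.

Let $z\in\{0,1\}^V$. The \emph{overhang} $o_z(S)$ is $\delta_e$ if $\max J+1$ is a column of $e$ and the bundle contains a moved post of that column that is matched to the left. Otherwise it is $0$.

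A column is the right boundary of a $k$-box exactly when $2^k\le\Lambda$, which holds for $\lambda=3g+4$ values of $k$. For $e=uv$, let $a_e$ be the number of these values for which the rows of $u$ and $v$ share an $i(k)$-bundle. Since $\Lambda>H_h$, we have $1\le a_e\le\lambda$. Put
\[
\Delta=(q+1)\operatorname{lcm}(1,\dots,\lambda),\qquad\delta_e=\Delta/a_e,\qquad\Omega=2\lambda\sum_e\delta_e,\qquad E=\Omega+q.
\]
Exactly two of the four moved posts of $e$ are matched to the left. They are in different columns if $z_u=z_v$, and in the same column if $z_u\ne z_v$. They give an overhang to $2\lambda$ boxes in the first case and to $2\lambda-a_e$ in the second. Writing $\operatorname{cut}(z)$ for the number of edges cut by $z$, we obtain
\begin{equation}\label{eq:cut}
\sum_So_z(S)=\Omega-\Delta\operatorname{cut}(z).
\end{equation}

\paragraph{Parameters.}
The numbers $q$, $a_e$, $\Delta$ and $E$ do not depend on $w$ or $P$. They are polynomial in the size of the graph, since $\operatorname{lcm}(1,\dots,\lambda)=2^{O(\lambda)}$. Let $w$ be least with $2^w>E$, and let $P$ be the least power of two with $P\ge1000E$. Then $\ell=O(E^4)$. The set $X$ has polynomially many points, and its coordinates are integers in $[0,L)$, where $L\le|X|$.

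\paragraph{Baselines.}
For a filtration of $X$, the \emph{cost of a row} is the integral, from $0$ to its reach, of the number of parts that meet it. By Lem.~\ref{lem:row}(a), a full row costs at least the corresponding integral of $\nu$. We call this its \emph{baseline}.

In a vertex row, nonconsecutive points are at least $r_0$ apart. Before time $r_0$, the parts therefore induce a matching of the path, and no pair is merged before the time equal to its distance. Give weight $0$ to the end points, $\frac38\ell$ to the points of inverting links, and $\frac18\ell$ to all others. Before posts are moved, the distance between consecutive points is $r_0$ minus the sum of their weights. Define the baseline of the row as $r_0$ times its number of points, minus its total weight.

In a proper matching, one of the row's two moved posts for each incident edge is matched to the left and the other to the right, so the displacements cancel. The row then costs at least its baseline, with equality if each pair merges as early as possible. With any other matching, it exceeds its baseline by at least $\frac18\ell-2\sum_e\delta_e>E$.

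Let $\Phi$ be the sum of all baselines. It is computable in polynomial time.

\subsection{Correctness}

\begin{lemma}[From a cut to a tree]\label{lem:yes}
For every $z$ there is an HC with $D(\cT)+R_*\le\Phi+\Omega-\Delta\operatorname{cut}(z)+q$.
\end{lemma}

\begin{proof}
We describe a filtration. At time $r$, let $i\le h$ be largest with $H_i\le r$. Group the points of full rows by their $i$-bundle and their interval in the dyadic filtration. In the row of $u$, merge each pair of the matching $z_u$ at the time equal to its distance.

At time $r_0$, add each pair or unmatched end point to a group in its own $(w+1)$-bundle. In a link from $x$ to $x+2\ell$, a pair containing the right post joins the group with interval $[x+\ell,x+2\ell-1]$, and any other pair joins $[x,x+\ell-1]$. The left end point, with its partner if it has one, joins $[\ell,2\ell-1]$. The right end point likewise joins $[L-2\ell,L-\ell-1]$. Each group receives at most one addition, and has width and height at most $r_0$.

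Every part now meets exactly one active row at all times before $R_*$, so the number of parts integrates to $\Phi$. It remains to correct the merge times. The part for a $k$-box $S$ has height less than $2^k$, and its $x$-coordinates lie in $[\min J,\ \max J+1+o_z(S)]$. Delay the merge that forms it from time $2^k-1$ to $2^k+o_z(S)$. A merge of two bundles after $r_0$ occurs at a time $\frac54 2^k$ and forms a part of width at most $2^k+E$, so it needs no delay.

The result is a filtration whose integral is $\Phi+\sum_S(1+o_z(S))$. Now apply \eqref{eq:cut}.
\end{proof}

\begin{lemma}[From a tree to a cut]\label{lem:no}
If $D(\cT)+R_*\le\Phi+E$, then $D(\cT)+R_*\ge\Phi+\Omega-\Delta\operatorname{cut}(z)$ for some $z$.
\end{lemma}

\begin{proof}
Let $(\Pi_r)$ be the filtration of $\cT$. A part meets at most one active row. Call it \emph{stray} if it meets none. By \eqref{eq:int}, $D(\cT)+R_*$ is the sum of the row costs plus the integral of the number of stray parts. Hence the rows exceed their baselines by at most $E$ in total, and stray parts exist for a total time of at most $E$. In particular, all vertex rows have proper matchings, which define $z$.

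The excess of each full row is an integer, and every $(w+1)$-bundle has at least $2^w>E$ full rows. Every such bundle thus has a full row of excess zero, which we call \emph{perfect}. Apply Lem.~\ref{lem:row}(b) to a perfect row, with error bound $0$ and $r=2^k=P$. It shows that each dyadic interval of $P$ points in that row lies in a single part of $\Pi_P$.

\smallskip\noindent\textbf{Large parts are close to boxes.}
Fix $k$ with $2\ell\le2^k\le L$, and choose a time $r_k\in[2^k+5E,\,2^k+7E]$ with no stray part. Each $H_i$ with $i\ge1$ is $\frac54$ times a power of two. So $H_{i(k)}\le\frac58 2^k$ and, if $i(k)<h$, $H_{i(k)+1}\ge\frac54 2^k$. At time $r_k$ there is therefore one active row in each $i(k)$-bundle. It is full and has reach at least $\frac54 2^k$.

By Lem.~\ref{lem:row}(b) on these rows, the parts of $\Pi_{r_k}$ correspond bijectively to the $k$-boxes. Let $A_S$ be the part for a box $S$ with interval $J$. It contains the points of the active row in $[\min J+9E,\,\max J-9E]$. Since $\diam A_S\le2^k+7E$, all its $x$-coordinates are within $17E$ of $J$. It also stays in its own bundle, since all other rows are at distance at least $\frac78\cdot\frac54 2^k>r_k$ from the active row.

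The parts cover $X$. Consequently, $A_S$ contains every point of its bundle whose $x$-coordinate lies in $J$ at distance more than $17E$ from both ends.

\smallskip\noindent\textbf{Large parts have their full width.}
Take a perfect row in the bundle of $S$. Each of its dyadic intervals of $P$ points inside $J$ has a point more than $17E$ from both ends of $J$. Each is therefore contained in $A_S$, so $A_S$ contains all of $J$ in that row.

If $o_z(S)>0$, a moved post with $x$-coordinate $\max J+1+o_z(S)$ is matched to the point at $\max J+1-\ell$. That point lies in $A_S$, and hence so does the post. In both cases,
\begin{equation}\label{eq:width}
\diam A_S\ge2^k-1+o_z(S).
\end{equation}

\smallskip\noindent\textbf{Adding up.}
For $r_0\le r<R_*$, let $\nu^*(r)$ be $\nu(r)$ times the number of active rows. Consider the disjoint windows $W_k=[2^k-1-4E,\,2^k+5E]$ for $2\ell\le2^k\le L$.

Within $W_k$, the function $\nu^*$ counts each $k$-box twice before time $2^k-1$ and once from then on. Meanwhile $\Pi_r$ refines $\Pi_{r_k}$, and by \eqref{eq:width} it splits $A_S$ whenever $r<2^k-1+o_z(S)$. Since $o_z(S)\le E$,
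\[
\int_{W_k}\bigl(|\Pi_r|-\nu^*(r)\bigr)\,dr\ \ge\sum_{S\text{ a $k$-box}}o_z(S).
\]
At any time in $[r_0,R_*)$ outside the windows, Lem.~\ref{lem:row}(b) shows that each active row meets exactly $\nu(r)$ parts. Thus $|\Pi_r|\ge\nu^*(r)$ there.

For times before $r_0$, apply Lem.~\ref{lem:row}(a) to each full row, with $R$ the smaller of its reach and $r_0$, and use the baselines of the vertex rows. This gives $\int_0^{r_0}|\Pi_r|\,dr\ge\Phi-\int_{r_0}^{R_*}\nu^*(r)\,dr$. Together, these bounds give $D(\cT)+R_*\ge\Phi+\sum_So_z(S)$, and \eqref{eq:cut} completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:hard}]
We claim that the graph has a cut of size at least $\kappa$ iff some HC of $X$ satisfies
\[
D(\cT)+R_*\le\Phi+\Omega-\Delta\kappa+q.
\]
The forward direction is Lem.~\ref{lem:yes}. Conversely, the right side is at most $\Phi+E$, so Lem.~\ref{lem:no} gives $z$ with $\Delta(\kappa-\operatorname{cut}(z))\le q<\Delta$. Hence $\operatorname{cut}(z)\ge\kappa$.

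The map $(x,y)\mapsto(x+y,x-y)$ takes $X$ to an integer point set whose $L_1$ distances are twice the original $L_\infty$ distances. An HC is a certificate, so the problem is in NP. Prop.~\ref{prop:diam} transfers both statements to zero-skew trees.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:eth}]
In these instances, all diameter sums are integers bounded by a polynomial in $n$. By Prop.~\ref{prop:diam}, an approximation scheme for either problem, run with $\varepsilon=1/\mathrm{poly}(n)$, yields an optimal topology. A fully polynomial scheme would thus solve \textsc{Max-Cut} in polynomial time. A scheme with running time $2^{(1/\varepsilon)^{o(1)}}\mathrm{poly}(n)$ would solve 3-SAT instances of size $s$ in time $2^{s^{o(1)}}$, contradicting ETH.
\end{proof}

\end{document}
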